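\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\mO{\mathcal{O}}
\def\mL{\mathcal{L}}
\def\md{\mathrm{d}}
\def\uu{\mathsf{u}}
\def\ua{\underline{a}}
\def\ub{\underline{b}}
\def\uc{\underline{c}}

\title{FAST AND PROVABLY STABLE SPECTRAL APPROXIMATION OF FREDHOLM CONVOLUTION OPERATORS WITH POLYNOMIAL KERNELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolution operator of Fredholm type whose kernel is a Legendre series of degree $M$ is represented by a matrix that Liu, Deng, and Xu construct and apply in $\mO(M^2)$ flops. We show that this matrix can be applied to a tolerance $\varepsilon$ in $\mO(Mp+p^3)$ operations, where $p=\lceil\log_2(M/\varepsilon)\rceil$, with rounding errors amplified by at most $\mO(\sqrt{M}p^4)$. We also construct the whole matrix by an implicit recurrence that takes $7.5M^2$ flops to leading order and amplifies errors by at most $\mO(M^{3/2})$. All bounds are uniform in the ratio of the interval lengths. The error bounds are normwise and hold in the standard floating point model, provided that the unit roundoff times the amplification factor is small and the data-independent tables are correctly rounded.
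\end{abstract}

\section{Introduction}\label{sec:intro}
When two functions supported on intervals of different lengths are convolved, the middle piece of the result is an integral with fixed limits, known as a Fredholm convolution. This paper addresses two questions about its spectral approximation: how fast the approximation can be applied, and whether it can be constructed with a guaranteed accuracy.

We work in the setting of Liu, Deng, and Xu \cite{ldx}. After affine changes of variables, the kernel is defined on $[-(r+1),r+1]$ for some $r>0$ and the other function on $[-1,1]$. Both are given as Legendre series with real coefficients,
\begin{align*}
f_M(x)=\sum_{m=0}^M a_mP_m\left(\frac{x}{r+1}\right),\qquad g_N(x)=\sum_{n=0}^N b_nP_n(x),
\end{align*}
and their Fredholm convolution is defined on $[-r,r]$. Let
\begin{align*}
\alpha=\frac{r}{r+1},\qquad \beta=\frac{1}{r+1},\qquad F(y)=\sum_{m=0}^M a_mP_m(y).
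\end{align*}
The value of the convolution at the point $rx$ is then
\begin{align}
h(x)=\int_{-1}^1F(\alpha x-\beta t)g_N(t)\,\md t=\sum_{m=0}^M c_mP_m(x),\qquad x\in[-1,1]. \label{h}
\end{align}
We collect the coefficients in the vectors $\ua$, $\ub$, and $\uc$. They satisfy $\uc=R\ub$, where the convolution matrix $R$ has the entries
\begin{align}
R_{m,n}=(2m+1)G_{m,n},\qquad G_{m,n}=\frac12\int_{-1}^1\int_{-1}^1F(\alpha x-\beta t)P_m(x)P_n(t)\,\md t\,\md x. \label{G}
\end{align}
Since $F(\alpha x-\beta t)$ has total degree at most $M$, these vanish for $m+n>M$. We measure errors in $G$ by
\begin{align*}
\|X\|_H=\Bigg(\sum_{m+n\le M}(2m+1)(2n+1)X_{m,n}^2\Bigg)^{1/2},
\end{align*}
which is the Hilbert--Schmidt norm of the operator on $L^2(-1,1)$ that $X$ represents.

Hale and Townsend \cite{ht} convolve Legendre series at quadratic cost by a recurrence for the Volterra pieces. Xu and Loureiro \cite{xl} extend that recurrence to other classical bases, and Hale \cite{hale} uses it to obtain $R$ for $r=1$. The main result of \cite{ldx} is a four-term recurrence that yields $R$, and hence $\uc$, for every $r$ in about $49M^2$ flops. Its stability is supported there by the size of the recurrence coefficients and by experiments, but no error bound is given. Recurrences for more general Volterra operators have since been developed by Chen and Xu \cite{cx}.

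Quasi-linear costs are known in other representations. In exact arithmetic one may pass to monomials by fast conversion \cite{bss}, where \eqref{h} is a scaled Toeplitz product, but the monomial coefficients of $P_M$ are exponentially large. The fast algorithm of Xu, Austin, and Wei \cite{xaw} takes Fourier extensions as its input, and a bounded trigonometric sum needs frequencies of order $M^2$ to resolve a general polynomial of degree $M$ near the endpoints. We know of no earlier subquadratic algorithm for \eqref{h} with polynomially bounded error growth, nor of an error bound for a quadratic-cost construction of $R$.

We provide both. Let $\uu$ be the unit roundoff and $p=\lceil\log_2(M/\varepsilon)\rceil$. The following statements hold for every $r>0$ when $\uu\sqrt Mp^4$ is small and the tables used by the algorithms are correctly rounded.
\begin{itemize}
\item The product $R\ub$ can be computed from $\ua$ and $\ub$ in $\mO(Mp+p^3)$ operations, with an $L^2$ error in $h$ of $\mO(\varepsilon+\uu\sqrt Mp^4)\|\ua\|_1\|\ub\|_1$ (Theorem~\ref{thm:fast}). For a fixed tolerance, this lowers the cost from $\mO(M^2)$ to $\mO(M\log M)$.
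\item If $\varepsilon=\uu$ and $\uu M^{3/2}$ is also small, then $R$ can be constructed in $7.5M^2+\mO(Mp+p^3)$ operations, with a Hilbert--Schmidt error of $\mO(\uu M^2p^4)\|\ua\|_1$ (Theorem~\ref{thm:stable} and Corollary~\ref{cor:full}).
\end{itemize}

Throughout, $M\ge4$, each arithmetic operation has a relative error of at most $\uu$, and there is no underflow or overflow. The letter $C$ denotes an absolute constant that may change from line to line, and $\kappa_0>0$ is a sufficiently small absolute constant. The constants implied by $\mO$ are absolute as well.

Section~\ref{sec:construct} derives the implicit recurrence and proves its stability. Section~\ref{sec:apply} gives the fast algorithm, which also supplies the starting values of the recurrence. Section~\ref{sec:volterra} discusses Volterra operators and singular kernels, and section~\ref{sec:conclusion} concludes.

\section{Constructing the convolution matrices stably}\label{sec:construct}
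Nothing in this section requires $F$ to be a polynomial. We let $F\in L^1(-1,1)$, define $G$ by \eqref{G}, and compute the entries with $m+n\le M$. We begin with the recurrence of \cite{ldx}, whose Volterra form goes back to \cite{ht}, and include a proof that covers integrable kernels.

\begin{lemma}[four-term recurrence relation]\label{lem:four}
For $m,n\ge1$,
\begin{align}
(2m+1)(G_{m,n+1}-G_{m,n-1})+r(2n+1)(G_{m+1,n}-G_{m-1,n})=0. \label{four}
\end{align}
\end{lemma}
\begin{proof}
Since $\max(\alpha,\beta)\ge1/2$, we have $|G_{m,n}|\le2\|F\|_{L^1}$. By density we may therefore assume that $F$ is smooth. For $n\ge1$, the polynomial $Q_n=(P_{n+1}-P_{n-1})/(2n+1)$ satisfies $Q_n'=P_n$ and $Q_n(\pm1)=0$. Multiplying $(\partial_x+r\partial_t)F(\alpha x-\beta t)=0$ by $Q_m(x)Q_n(t)$ and integrating by parts gives
\begin{align*}
\int_{-1}^1\int_{-1}^1F(\alpha x-\beta t)\big(P_m(x)Q_n(t)+rQ_m(x)P_n(t)\big)\,\md t\,\md x=0,
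\end{align*}
which is \eqref{four}.
\end{proof}

In \cite{ldx}, \eqref{four} is solved for one of its four entries, the choice depending on the position of $(m,n)$ relative to the line $m=rn$. We add two instances of it instead. For $m,n\ge2$, let
\begin{align*}
A_{m,n}=\frac{2m+1}{r(2n-1)},\qquad B_{m,n}=\frac{r(2n+1)}{2m-1}.
\end{align*}

\begin{theorem}[six-term recurrence relation]\label{thm:six}
For $m,n\ge2$,
\begin{equation}
\begin{aligned}
&G_{m-1,n+1}+(A_{m,n}+B_{m,n})G_{m,n}+G_{m+1,n-1}\\
&\qquad=A_{m,n}G_{m,n-2}+2G_{m-1,n-1}+B_{m,n}G_{m-2,n}.
\end{aligned}\label{six}
\end{equation}
\end{theorem}
\begin{proof}
Divide \eqref{four} at $(m,n-1)$ by $r(2n-1)$, divide \eqref{four} at $(m-1,n)$ by $2m-1$, and add the results.
\end{proof}

Suppose that the first two rows and columns are known. The remaining indices form the set
\begin{align*}
\Omega=\{(m,n): m,n\ge2,\ m+n\le M\}.
\end{align*}
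On the antidiagonal $m+n=d$, \eqref{six} is a symmetric tridiagonal system whose right-hand side comes from the antidiagonal $d-2$. The system is strictly diagonally dominant for every $r$, because on $\Omega$
\begin{align}
A_{m,n}+B_{m,n}\ge2\sqrt{\frac{(2m+1)(2n+1)}{(2m-1)(2n-1)}}\ge2+\frac2M. \label{dominant}
\end{align}
This leads to Algorithm~\ref{alg:construct}. Its flop counts use the fact that $A_{m,n}$ and $B_{m,n}$ are each a product of two out of $\mO(M)$ precomputed numbers. As $\Omega$ has fewer than $M^2/2$ elements, the total is $7.5M^2+\mO(M)$ flops.

\begin{algorithm}[t]
\caption{Construction of $R$ from the first two rows and columns of $G$}\label{alg:construct}
\begin{algorithmic}
\FOR{$d=4,\ldots,M$}
\STATE Form \eqref{six} for $m+n=d$, moving $G_{1,d-1}$ and $G_{d-1,1}$ to the right. \hfill $\rhd\ 8$ per entry
\STATE Solve the system by Gaussian elimination without pivoting. \hfill $\rhd\ 6$ per entry
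\ENDFOR
\STATE Set $R_{m,n}=(2m+1)G_{m,n}$. \hfill $\rhd\ 1$ per entry
\end{algorithmic}
\end{algorithm}

Diagonal dominance controls a single step only. To control all the steps together, we use the energy method, as one would for a difference scheme for a wave equation. For an array $E$, let $(\mL E)_{m,n}$ be the left-hand side of \eqref{six} minus its right-hand side, with $E$ in place of $G$. Define
\begin{align*}
W_{m,n}=\frac{A_{m,n}}{2n+3}+\frac{B_{m,n}}{2m+3}.
\end{align*}

\begin{lemma}[coercivity]\label{lem:energy}
If $E$ vanishes outside $\Omega$, then
\begin{align*}
\sum_\Omega E_{m,n}(\mL E)_{m,n}\ge2\sum_\Omega W_{m,n}E_{m,n}^2.
\end{align*}
\end{lemma}
\begin{proof}
For $m,n\ge1$, let $s_{m,n}=\sqrt{(2m+1)/(r(2n+1))}$ and
\begin{align*}
X_{m,n}=s_{m,n}E_{m,n+1}+s_{m,n}^{-1}E_{m+1,n},\qquad Y_{m,n}=s_{m,n}E_{m,n-1}+s_{m,n}^{-1}E_{m-1,n}.
\end{align*}
Since $s_{m,n-1}^2=A_{m,n}$ and $s_{m-1,n}^{-2}=B_{m,n}$,
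\begin{align*}
(\mL E)_{m,n}=s_{m,n-1}(X-Y)_{m,n-1}+s_{m-1,n}^{-1}(X-Y)_{m-1,n}.
\end{align*}
We multiply by $E_{m,n}$, sum, and shift the indices. No boundary terms arise, because $E$ has finite support and vanishes in its first two rows and columns. Thus
\begin{align*}
\sum_\Omega E_{m,n}(\mL E)_{m,n}=\sum_{m,n\ge1}X_{m,n}(X_{m,n}-Y_{m,n})\ge\frac12\sum_{m,n\ge1}\left(X_{m,n}^2-Y_{m,n}^2\right).
\end{align*}
The mixed terms of $\sum X_{m,n}^2$ and those of $\sum Y_{m,n}^2$ both add up to $2\sum E_{m,n+1}E_{m+1,n}$, so they cancel. In what remains, $E_{m,n}^2$ has the coefficient
\begin{align*}
s_{m,n-1}^2-s_{m,n+1}^2+s_{m-1,n}^{-2}-s_{m+1,n}^{-2}=\frac{4A_{m,n}}{2n+3}+\frac{4B_{m,n}}{2m+3}=4W_{m,n}.
\end{align*}
\end{proof}

We can now prove our first main result. Hats denote computed quantities.

\begin{theorem}[stability of the construction]\label{thm:stable}
Let $F\in L^1(-1,1)$, $r>0$, and $\uu M^{3/2}\le\kappa_0$. Let $E^0$ be the array of errors in the first two rows and columns supplied to Algorithm~\ref{alg:construct}, extended by zero. Then
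\begin{align*}
\|\hat G-G\|_H\le CM^{3/2}\left(\|E^0\|_H+\uu\|G\|_H\right).
\end{align*}
\end{theorem}
\begin{proof}
We first bound the residual. Let $T$ be one of the tridiagonal matrices as computed. Its off-diagonal entries are $1$. Its diagonal entries have relative errors of at most $C\uu$, so they exceed $2+1/M$ by \eqref{dominant}. By induction, every computed pivot is at least $1$, and the computed factors $\hat L$ and $\hat U$ are nonnegative. Tridiagonal elimination has a componentwise backward error of at most $C\uu|\hat L||\hat U|$ \cite[\S9.6]{higham}, and here $|\hat L||\hat U|=\hat L\hat U\le2T$. Forming the right-hand side perturbs each of its terms by a relative amount of at most $C\uu$. Hence $\hat G$ satisfies \eqref{six} on $\Omega$ with relative perturbations of at most $C\uu$ in the six coefficients.

Write $\hat G-G=E+E^0$ for $m+n\le M$, where $E$ vanishes outside $\Omega$, and let $D=\uu|\hat G|+|E^0|$. On $\Omega$ we have $\mL E=\mL\hat G-\mL E^0$. No coefficient in \eqref{six} exceeds $A_{m,n}+B_{m,n}$, so
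\begin{align}
|(\mL E)_{m,n}|\le C(A_{m,n}+B_{m,n})\sum D_{m',n'}, \label{residual}
\end{align}
where the sum runs over the six index pairs in \eqref{six}.

Next we compare the weights. For $(m,n)\in\Omega$, the numbers $\mu=2m+1$ and $\nu=2n+1$ lie in $[5,2M]$. With $\rho=r+1/r$,
\begin{align}
W_{m,n}=\frac{\mu}{r(\nu^2-4)}+\frac{r\nu}{\mu^2-4}\ge\frac{\rho\mu\nu}{(2M)^3}. \label{Wlow}
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}
\frac{(A_{m,n}+B_{m,n})^2}{W_{m,n}}\le(\nu+2)A_{m,n}+(\mu+2)B_{m,n}\le\frac73\left(\frac\mu r+r\nu\right)\le\rho\mu\nu. \label{Wup}
\end{align}
Each pair in \eqref{residual} satisfies $\mu\nu\le5(2m'+1)(2n'+1)$ and occurs for at most six $(m,n)$. Using \eqref{Wlow}, then Lemma~\ref{lem:energy} with the Cauchy--Schwarz inequality, and finally \eqref{residual} and \eqref{Wup}, we obtain
\begin{align*}
\frac{\rho}{(2M)^3}\|E\|_H^2\le\sum_\Omega W_{m,n}E_{m,n}^2\le\frac14\sum_\Omega\frac{(\mL E)_{m,n}^2}{W_{m,n}}\le C\rho\|D\|_H^2.
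\end{align*}
The factor $\rho$ cancels, which leaves
\begin{align*}
\|\hat G-G\|_H\le CM^{3/2}\left(\|E^0\|_H+\uu\|G\|_H+\uu\|\hat G-G\|_H\right).
\end{align*}
Since $\uu M^{3/2}\le\kappa_0$, the last term can be absorbed into the left-hand side.
\end{proof}

The final scaling from $G$ to $R$ adds only a relative error of $\uu$ to each entry. The starting values will be obtained in Corollary~\ref{cor:full}.

\section{Applying the convolution matrices in quasi-linear time}\label{sec:apply}
From here on, $F$ is again a polynomial of degree at most $M$. We fix $0<\varepsilon\le1/2$, set
\begin{align*}
p=\lceil\log_2(M/\varepsilon)\rceil,\qquad\lambda=\log p,
\end{align*}
and assume in this whole section that $\uu\sqrt Mp^4\le\kappa_0$. Note that $\log_2M\le p$ and $\lambda^4\le Cp$.

At a distance $\delta$ from an endpoint, $F$ varies on the scale $\sqrt\delta/M$. A single uniform grid would therefore need on the order of $M^2$ points, whereas one uniform grid for each dyadic value of $\delta$ needs only $\mO(M)$ points in total. On each grid, convolution becomes a Hankel product.

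The ingredients of this approach have precedents. Local interpolation from a uniform grid combined with the FFT is used by Boyd \cite{boyd} and in the precorrected FFT \cite{pw}. Hackbusch \cite{hack} convolves piecewise polynomials by FFTs on locally refined grids, and Feldman and Shenfeld \cite{fs} assign a pair of points to the dyadic band of the larger one, as we do below. What we add is a decomposition adapted to polynomials of high degree, with bounds on cost and error that do not depend on $r$.

\subsection{Preliminaries}
The algorithm uses tables that depend only on $M$, $r$, and $\varepsilon$, namely twiddle factors, interpolation and quadrature weights, and ratios of gamma functions. Our operation counts include generating them, with an evaluation of an elementary function or of $\Gamma$ counted as one operation. Our error bounds assume that they are stored with a relative error of at most $\uu$. Sums are accumulated pairwise, so each inner product $v^Tw$ below has an error of at most $C\uu p|v|^T|w|$. We also use the following known facts.
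\begin{itemize}
\item[(F1)] The output $y$ of a radix-2 FFT of length $2^k$ is computed with $\|\hat y-y\|_2\le C\uu k\|y\|_2$ \cite[Theorem 24.2]{higham}. The cyclic convolution of $v$ and $w$ by such FFTs has a maximum error of at most $C\uu k\|v\|_2\|w\|_2$ \cite{percival}. Both bounds require $\uu k$ to be small, and we always have $k\le Cp$.
\item[(F2)] If a function is analytic and bounded by $V$ in the Bernstein ellipse with parameter $\varrho>1$, its Chebyshev truncation of degree $d$ has an error of at most $2V\varrho^{-d}/(\varrho-1)$. Twice this bound holds for its Chebyshev interpolant. The Lebesgue constant of $2p$ Chebyshev points is at most $C\lambda$ \cite[Theorems 8.2 and 15.2]{atap}.
\item[(F3)] For even $n$, the Clenshaw--Curtis rule with the nodes $\cos(j\pi/n)$, $0\le j\le n$, is exact for degree $n$. Its weights lie in $(0,4/n]$, sum to $2$, and can be generated by an FFT; see the explicit formulas in \cite{wald}.
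\end{itemize}

The first lemma quantifies the local behavior of $F$. For $0<\gamma\le1$, define
\begin{align*}
d_\gamma=\min\left\{M,\lceil2M\sqrt\gamma\rceil+2p\right\}.
\end{align*}

\begin{lemma}\label{lem:local}
Suppose that $|F|\le1$ on $[-1,1]$.
\begin{itemize}
\item[(a)] If $|y_0|\le1-\gamma$, then $x\mapsto F(y_0\pm\gamma x)$ differs on $[-1,1]$ from its Chebyshev truncation of degree $d_\gamma$ by at most $2\cdot4^{-p}$.
\item[(b)] If $(4p/M)^2\le\delta\le1/2$ and $|y|\le1-\delta/2$, then $|F^{(2p)}(y)|\le e\sqrt{2p}\,(2M/\sqrt\delta)^{2p}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $z=\cos(\theta+i\psi)$ with $\theta$ and $\psi$ real. Bernstein's growth inequality states that $|F(z)|\le e^{M|\psi|}$.

For (a), the identity $|z-1|+|z+1|=2\cosh\psi$ gives $\psi^2/2\le\cosh\psi-1\le\operatorname{dist}(z,[-1,1])$. If $x$ lies in the Bernstein ellipse with parameter $2$, then $z=y_0\pm\gamma x$ is within $3\gamma/4$ of $[-1,1]$. Hence $|F(z)|\le e^{M\sqrt{3\gamma/2}}\le2^{2M\sqrt\gamma}$. The claim follows from (F2) if $d_\gamma<M$, and it is trivial if $d_\gamma=M$.

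For (b), consider the disc of radius $p\sqrt\delta/M\le\delta/4$ about $y$. In it, $|\cos\theta|\le|\operatorname{Re}z|\le1-\delta/4$, and so $|\sin\theta|\ge\sqrt\delta/2$. Therefore $|\psi|\le\sinh|\psi|=|\operatorname{Im}z|/|\sin\theta|\le2p/M$ and $|F(z)|\le e^{2p}$. Cauchy's estimate and $(2p)!\le e\sqrt{2p}\,(2p/e)^{2p}$ give the result.
\end{proof}

For a mesh width $\Delta>0$ and a real $\xi$, let $\ell_k(\xi)$ be the Lagrange weights for interpolation at $\xi$ from the $2p$ nodes $k\Delta$ with $-p<k-\lfloor\xi/\Delta\rfloor\le p$. For all other $k$, let $\ell_k(\xi)=0$. The next estimates are classical.

\begin{lemma}\label{lem:interp}
We have $\sum_k|\ell_k(\xi)|\le C\lambda$ and, for every smooth real function $\phi$,
\begin{align*}
\Big|\phi(\xi)-\sum_k\ell_k(\xi)\phi(k\Delta)\Big|\le(\Delta/2)^{2p}\max_{|y-\xi|\le p\Delta}|\phi^{(2p)}(y)|.
\end{align*}
\end{lemma}
\begin{proof}
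We may take $\Delta=1$ and $0<\xi<1$. The node polynomial has the modulus $\varpi=\prod_{j=1}^p(j-\xi)(j-1+\xi)$, whose $j$th factor is at most $(j-1/2)^2\le2j(2j-1)/4$. Thus $\varpi/(2p)!\le4^{-p}$, and the Lagrange remainder formula gives the error bound. Moreover,
\begin{align*}
|\ell_k(\xi)|=\frac{\varpi}{|\xi-k|(p-1+k)!(p-k)!}\le\frac{\xi(1-\xi)}{|\xi-k|}\prod_{j=2}^p\frac{(j-1/2)^2}{j(j-1)}\le e^{1/4}\frac{\xi(1-\xi)}{|\xi-k|},
\end{align*}
and these bounds sum to at most $C\log p$.
\end{proof}

We also need the matrix $K$ of order at most $M+1$ defined by $P_n=\sum_kK_{k,n}T_k$. The algorithm in the following lemma is that of Alpert and Rokhlin \cite{ar}. We recall it in order to bound its rounding errors.

\begin{lemma}\label{lem:convert}
We have $\|K\|_2\le Cp$. The products $Kv$ and $K^Tv$ can be computed in $\mO(Mp)$ operations, with an error in the $q$-norm of at most $C(4^{-p}+\uu p^4)\|v\|_q$ for $q=1,2$.
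\end{lemma}
\begin{proof}
Let $\Lambda(z)=\Gamma(z+1/2)/\Gamma(z+1)$. Apart from a factor $1/2$ in the zeroth row, the nonzero entries of $K$ are \cite{ar}
\begin{align*}
K_{2i+\sigma,2j+\sigma}=\Phi(i,j)=\frac2\pi\Lambda(j-i)\Lambda(j+i+\sigma),\qquad 0\le i\le j,\quad\sigma\in\{0,1\}.
\end{align*}
We treat the two parities separately. The beta integral shows that $|\Lambda(z)|\le\Lambda(\operatorname{Re}z)\le C(1+\operatorname{Re}z)^{-1/2}$ for $\operatorname{Re}z\ge0$. Hence $\Phi(i,j)\le CS_{i,j}$, where $S_{i,j}=1/(1+|i-j|)$. The row and column sums of $S$ are at most $Cp$. So $\|S\|_1$, $\|S\|_2$, and $\|K\|_2$ are all at most $Cp$.

Pad $v$ with zeros and cover the indices by a binary tree of half-open intervals whose leaves have length $2p$. The tree has at most $p$ levels. Call $(I,J)$ admissible if $I$ and $J$ have equal length and are not adjacent, their parents are adjacent, and $J$ lies to the right of $I$. Pairs $i\le j$ in the same or adjacent leaves are summed directly. Every other pair $i\le j$ belongs to exactly one admissible $I\times J$, and then $j-i\le4|I|$.

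On the Bernstein ellipses with parameter $3$ about an admissible $I$ and $J$, both $j-i$ and $j+i$ have real part at least $|I|/3$. Thus $|\Phi|\le C/|I|$ there. By (F2), replacing $\Phi$ on $I\times J$ by its tensor interpolant at $2p\times2p$ Chebyshev points changes each entry by at most $C\lambda9^{-p}/|I|\le C\lambda9^{-p}S_{i,j}$.

The resulting matrix is applied in three stages. An upward pass forms, for each $J$, the moments $z^J_k=\sum_{j\in J}L^J_k(j)v_j$ from those of its children, where $L^J_k$ are the Lagrange polynomials of the Chebyshev points of $J$. For each admissible $(I,J)$, the vector $z^J$ is then multiplied by the samples of $\Phi$. A downward pass interpolates the accumulated values from each $I$ to its children, and finally to the integers in the leaves. Each interval costs $\mO(p^2)$ operations, so the total is $\mO(Mp)$. If there is only one leaf, direct summation has this cost.

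Interpolation reproduces polynomials of degree below $2p$. A product of consecutive downward transfers is therefore a single interpolation matrix, with $\infty$-norm at most $C\lambda$. Likewise, a product of upward transfers has $1$-norm at most $C\lambda$. Write $v_J$ for the part of $v$ in $J$, so that $\|z^J\|_1\le C\lambda\|v_J\|_1$. The rounding error committed at $J$ has $1$-norm at most $C\uu p\lambda^2\|v_J\|_1$, and it reaches any ancestor magnified by at most $C\lambda$. Induction over the levels, which closes because $\uu p^2\lambda^2$ is small, gives $\|\hat z^J-z^J\|_1\le C\uu p^2\lambda^3\|v_J\|_1$.

Now fix $i$, and let $\Sigma$ be the sum of $\|v_J\|_1/|I|$ over the admissible $(I,J)$ with $i\in I$. Then $\Sigma\le C(S|v|)_i$. The errors in the moments contribute at most $C\uu p^2\lambda^4\Sigma$ to the $i$th output. The vectors on the downward path to $i$ are bounded by $C\lambda^2\Sigma$. By the same induction, each level commits an error of at most $C\uu p\lambda^3\Sigma$, which is then magnified by at most $C\lambda$. Including the direct part, the error in the $i$th output is at most
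\begin{align*}
C\left(\lambda9^{-p}+\uu p^2\lambda^4\right)(S|v|)_i.
\end{align*}
Taking norms proves the claim for $K$. For $K^T$, exchange the roles of $I$ and $J$.
\end{proof}

\subsection{Fast summation with a polynomial kernel}
For $\gamma\in\{\alpha,\beta\}$, let $n_\gamma$ be the power of two with $2d_\gamma\le n_\gamma<4d_\gamma$. We use the nodes
\begin{align*}
x_i=\cos(i\pi/n_\alpha),\quad0\le i\le n_\alpha,\qquad t_j=\cos(j\pi/n_\beta),\quad0\le j\le n_\beta,
\end{align*}
and denote their Clenshaw--Curtis weights by $w^\alpha_i$ and $w^\beta_j$.

\begin{theorem}[fast summation]\label{thm:sum}
Given the Chebyshev coefficients of $F$ and a vector $\omega$, the sums
\begin{align*}
y_i=\sum_{j=0}^{n_\beta}F(\alpha x_i-\beta t_j)\omega_j,\qquad0\le i\le n_\alpha,
\end{align*}
can be computed in $\mO(Mp+p^3)$ operations with
$\|\hat y-y\|_\infty\le C(2^{-p}+\uu\sqrt Mp^3)\|F\|_\infty\|\omega\|_1$.
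\end{theorem}
\begin{proof}
All estimates are homogeneous, so we take $\|F\|_\infty=\|\omega\|_1=1$.

\emph{Sampling the kernel.} One FFT gives the values of $F(\cos\theta)$ at $n$ equispaced angles, where $n$ is the power of two in $[2\pi M,4\pi M)$. By (F1), their errors are at most $C\uu p\sqrt M$. The mesh width is at most $1/M$, and the $2p$th derivative of $F(\cos\theta)$ is at most $M^{2p}$ by Bernstein's inequality. By Lemma~\ref{lem:interp}, any prescribed value of $F$ on $[-1,1]$ then costs $\mO(p)$ operations and has an error of at most
\begin{align}
C\left(4^{-p}+\uu\sqrt Mp\lambda\right). \label{sample}
\end{align}

\emph{Partitioning the matrix.} Suppose first that $r\ge1$, and consider the rows with $x_i\ge0$. Let
\begin{align*}
\xi_i=\alpha(1-x_i),\qquad\tau_j=\beta(1+t_j),\qquad\phi(s)=F(1-s).
\end{align*}
Then $F(\alpha x_i-\beta t_j)=\phi(\xi_i+\tau_j)$. Both $\xi_i$ and $\tau_j$ lie in $[0,1]$, and $\xi_i+\tau_j\le1+\beta\le3/2$. Since $\xi_i\ge2\alpha i^2/n_\alpha^2$ and $n_\alpha\le C(M\sqrt\alpha+p)$, for every $\delta>0$
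\begin{align}
\#\{i:\xi_i\le\delta\}\le1+n_\alpha\min\left\{1,\sqrt{\delta/\alpha}\right\}\le C\left(M\sqrt\delta+p\right). \label{count}
\end{align}
The same argument gives the same final bound for the $\tau_j$.

For each $\delta\in\{1/2,1/4,\ldots\}$ with $\delta\ge(4p/M)^2$, form the two blocks
\begin{align}
\{\delta<\xi_i\le2\delta,\ \tau_j\le2\delta\}\qquad\text{and}\qquad\{\xi_i\le\delta,\ \delta<\tau_j\le2\delta\}. \label{blocks}
\end{align}
These $\mO(p)$ blocks are disjoint. The remaining entries form one corner block, in which $\xi_i,\tau_j\le32p^2/M^2$. By \eqref{count}, it has $\mO(p)$ rows and columns. We sample it entrywise and apply it directly, in $\mO(p^3)$ operations and with an error bounded by \eqref{sample}.

\emph{Factoring a block.} Fix a block in \eqref{blocks}. Since $p\le M\sqrt\delta/4$, it has $\mO(M\sqrt\delta)$ rows and columns. Take $\Delta=\sqrt\delta/(2M)$, so that $2p\Delta\le\delta/4$. As $\delta<\xi_i+\tau_j\le3/2$, every point within $2p\Delta$ of $\xi_i+\tau_j$ lies in $[\delta/2,2-\delta/2]$. On that interval, $|\phi^{(2p)}|\le e\sqrt{2p}\,\Delta^{-2p}$ by Lemma~\ref{lem:local}(b). Applying Lemma~\ref{lem:interp} in $\xi$ and then in $\tau$ yields
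\begin{align}
\Big|\phi(\xi_i+\tau_j)-\sum_{k,l}\ell_k(\xi_i)\,\phi\big((k+l)\Delta\big)\,\ell_l(\tau_j)\Big|\le C\lambda\sqrt p\,4^{-p}. \label{factor}
\end{align}
The block is thus approximated by $UHV^T$, where $U_{i,k}=\ell_k(\xi_i)$, $V_{j,l}=\ell_l(\tau_j)$, and
\begin{align*}
H_{k,l}=\begin{cases}\phi((k+l)\Delta),&0\le(k+l)\Delta\le2,\\0,&\text{otherwise},\end{cases}\qquad-p<k,l\le2\delta/\Delta+p.
\end{align*}
The entries that are set to zero do not occur in \eqref{factor}, and all entries of $H$ are bounded by $1$.

The matrices $U$ and $V$ have at most $2p$ nonzeros per row, and $H$ is a Hankel matrix of order $\mO(M\sqrt\delta)$. Sampling $H$, applying it by a cyclic convolution, and applying $U$ and $V^T$ take $\mO(pM\sqrt\delta)$ operations. The sum over the dyadic values of $\delta$ is $\mO(Mp)$.

\emph{Rounding errors.} By Lemma~\ref{lem:interp}, $\|U\|_\infty$ and $\|V^T\|_1$ are at most $C\lambda$. The product with $V^T$ therefore has $1$-norm at most $C\lambda$, with an error of at most $C\uu p\lambda$ in that norm. The vector of samples that defines $H$ has $2$-norm at most $C\sqrt M$. By (F1) and \eqref{sample}, the maximum error after the Hankel product is at most $C\lambda(4^{-p}+\uu\sqrt Mp\lambda)$. The product with $U$ magnifies this by $C\lambda$ and adds at most $C\uu p\lambda^2$. Including \eqref{factor} and summing over the $\mO(p)$ blocks, we obtain an error of at most
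\begin{align*}
Cp\left(\lambda^2\sqrt p\,4^{-p}+\uu\sqrt Mp\lambda^3\right)\le C\left(2^{-p}+\uu\sqrt Mp^3\right).
\end{align*}

\emph{The other cases.} Let $\check F(y)=F(-y)$. Both grids are symmetric about the origin, so the rows with $x_i<0$ are handled by replacing $(F,x,t)$ with $(\check F,-x,-t)$. If $r<1$, the identity
\begin{align}
F(\alpha x-\beta t)=\check F(\beta t-\alpha x) \label{transpose}
\end{align}
shows that the matrix is the transpose of the one for $\check F$ and $1/r$. Its blocks are approximated by $VHU^T$, to which the same estimates apply.
\end{proof}

\subsection{The complete algorithms}
Algorithm~\ref{alg:fast} places the fast summation between two quadratures. It reads at most $M+1$ coefficients of $g_N$, so its cost does not depend on $N$. Its analysis is our second main result.

\begin{algorithm}[t]
\caption{Fast evaluation of $\uc=R\ub$}\label{alg:fast}
\begin{algorithmic}[1]
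\STATE Convert $F$ and $g^*=\sum_{n\le\min(N,d_\beta)}b_nP_n$ to Chebyshev series by Lemma~\ref{lem:convert}. \hfill $\rhd\ \mO(Mp)$
\STATE Compute $\omega_j=w^\beta_jg^*(t_j)$ by an FFT. \hfill $\rhd\ \mO(Mp)$
\STATE Compute $y_i=\sum_jF(\alpha x_i-\beta t_j)\omega_j$ by Theorem~\ref{thm:sum}. \hfill $\rhd\ \mO(Mp+p^3)$
\STATE Compute $z_k=\sum_iw^\alpha_iy_iT_k(x_i)$ for $0\le k\le d_\alpha$ by an FFT. \hfill $\rhd\ \mO(Mp)$
\STATE Set $c_m=(m+1/2)(K^Tz)_m$ for $m\le d_\alpha$, and $c_m=0$ otherwise. \hfill $\rhd\ \mO(Mp)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[fast Fredholm convolution]\label{thm:fast}
Let $r>0$, $N\ge0$, $0<\varepsilon\le1/2$, and $p=\lceil\log_2(M/\varepsilon)\rceil$. Algorithm~\ref{alg:fast} takes $\mO(Mp+p^3)$ operations. If its tables are correctly rounded and $\uu\sqrt Mp^4\le\kappa_0$, the computed series $\hat h=\sum_m\hat c_mP_m$ satisfies
\begin{align*}
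\|\hat h-h\|_{L^2(-1,1)}\le C\left(\varepsilon+\uu\sqrt Mp^4\right)\|\ua\|_1\|\ub\|_1.
\end{align*}
\end{theorem}
\begin{proof}
The costs are listed in the algorithm. For the error, take $\|\ua\|_1=\|\ub\|_1=1$, so that $F$, $g_N$, and $g^*$ are bounded by $1$ on $[-1,1]$. Let $\eta=\varepsilon+\uu\sqrt Mp^4$.

Fix $x$. By Lemma~\ref{lem:local}(a), $t\mapsto F(\alpha x-\beta t)$ is within $2\cdot4^{-p}$ of a polynomial $Q$ of degree at most $d_\beta$. Orthogonality and (F3) give $\int Qg_N=\int Qg^*=\sum_jQ(t_j)\omega_j$. Since $\|\omega\|_1\le2$, it follows that
\begin{align*}
\Big|h(x)-\sum_jF(\alpha x-\beta t_j)\omega_j\Big|\le8\cdot4^{-p}.
\end{align*}
By Lemma~\ref{lem:convert} with $q=1$, step 1 replaces $F$ and $g^*$ by polynomials that are uniformly within $C\eta$ of them. The FFT in step 2 has an error of at most $C\uu p\sqrt{n_\beta}$ in the $2$-norm. Since $\|w^\beta\|_2\le C/\sqrt{n_\beta}$, this step adds at most $C\uu p$ to the $1$-norm error in $\omega$. Theorem~\ref{thm:sum}, applied to the perturbed data, now gives
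\begin{align}
\max_i|\hat y_i-h(x_i)|\le C\eta. \label{values}
\end{align}

In exact arithmetic, steps 4 and 5 map $y$ to
\begin{align*}
\Pi y=\sum_{m=0}^{d_\alpha}\left(m+\tfrac12\right)\Big(\sum_iw_i^\alpha y_iP_m(x_i)\Big)P_m,
\end{align*}
which is Sloan's hyperinterpolation \cite{sloan}. By (F3), the discrete inner product with the weights $w^\alpha_i$ agrees with that of $L^2$ on polynomials of degree at most $d_\alpha$, and $\Pi$ is the discrete orthogonal projection onto them. So $\Pi$ reproduces these polynomials, and $\|\Pi y\|_{L^2}\le\sqrt2\|y\|_\infty$. Applying Lemma~\ref{lem:local}(a) in $x$ and integrating against $g_N$ shows that $h$ is uniformly within $4\cdot4^{-p}$ of such a polynomial. With \eqref{values}, this yields $\|\Pi\hat y-h\|_{L^2}\le C\eta$.

It remains to bound the rounding errors of steps 4 and 5. The vector $(w^\alpha_i\hat y_i)$ has $2$-norm at most $C/\sqrt{n_\alpha}$, and $z$ is read off from the real part of its discrete Fourier transform of length $2n_\alpha$. Hence $\|z\|_2\le C$, and $\|\hat z-z\|_2\le C\uu p$ by (F1). By Lemma~\ref{lem:convert} with $q=2$, the error $v$ in $K^Tz$ satisfies $\|v\|_2\le C(4^{-p}+\uu p^4)$. It changes the output in $L^2$ by
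\begin{align*}
\Big(\sum_m\left(m+\tfrac12\right)v_m^2\Big)^{1/2}\le\sqrt{M+1}\,\|v\|_2\le C\eta.
\end{align*}
The final scaling adds at most $C\uu$.
\end{proof}

Four calls of Algorithm~\ref{alg:fast} provide the starting values for Algorithm~\ref{alg:construct}. They replace the nine-term recurrence and the associated products, which account for $42M^2$ of the $49M^2$ flops in \cite{ldx}.

\begin{corollary}[construction of $R$]\label{cor:full}
Let $r>0$ and $p=\lceil\log_2(M/\uu)\rceil$. Suppose that the tables are correctly rounded and that $\uu(M^{3/2}+\sqrt Mp^4)\le\kappa_0$. Then $R$ can be constructed from $\ua$ in $7.5M^2+\mO(Mp+p^3)$ operations with
\begin{align*}
\|\hat G-G\|_H\le C\uu M^2p^4\|\ua\|_1.
\end{align*}
\end{corollary}
\begin{proof}
Algorithm~\ref{alg:fast} with $\varepsilon=\uu$ and $g_N=P_0,P_1$ gives the first two columns. By \eqref{transpose}, $G^T$ is the array $G$ for $\check F$ and $1/r$, so two more calls give the first two rows. The series with the coefficients $(2m+1)X_m$ has the squared $L^2$ norm $2\sum_m(2m+1)X_m^2$. Theorem~\ref{thm:fast} therefore yields $\|E^0\|_H\le C\uu\sqrt Mp^4\|\ua\|_1$. Furthermore, $\|G\|_H$ is the $L^2$ norm of $F(\alpha x-\beta t)$ on $[-1,1]^2$, which is at most $2\|\ua\|_1$. Now apply Theorem~\ref{thm:stable}.
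\end{proof}

\section{Relation to Volterra operators and singular kernels}\label{sec:volterra}
If $r=1$ and $F$ vanishes on $[-1,0)$, then
\begin{align*}
\int_{-1}^1F(\alpha x-\beta t)g(t)\,\md t=\int_{-1}^xF\left(\frac{x-t}{2}\right)g(t)\,\md t,
\end{align*}
which is, up to a change of variable, the Volterra convolution operator of \cite{ht,xl}. Theorem~\ref{thm:stable} asks only that $F$ be integrable. It thus covers the entries with $m+n\le M$ of the Legendre matrix of this operator. For any $r$, it also covers weakly singular kernels such as $\log|y|$ and $|y|^{-\nu}$ with $0<\nu<1$, a generalization proposed at the end of \cite{ldx}.

In these cases the first two rows and columns must be supplied separately, and the theorem says nothing about the discarded entries with $m+n>M$. Theorem~\ref{thm:fast} and Corollary~\ref{cor:full} do not extend in this way, since Lemma~\ref{lem:local} requires a polynomial kernel.

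\section{Conclusion}\label{sec:conclusion}
For a kernel of degree $M$ and a fixed tolerance, the Fredholm convolution of two Legendre series can be computed in $\mO(M\log M)$ operations. The convolution matrix itself can be constructed at quadratic cost by one implicit recurrence that serves every interval ratio. Under the stated floating point assumptions, the errors of both algorithms grow at most like a low power of $M$, uniformly in $r$.

Our results are theoretical. We report no experiments and have not determined the degree at which Algorithm~\ref{alg:fast} overtakes the quadratic methods. The exponents in the error bounds are not claimed to be optimal, and our analysis does not settle whether the explicit recursion of \cite{ldx} obeys a similar bound.

\begin{thebibliography}{99}
\bibitem{ar} B.~K. Alpert and V.~Rokhlin, \emph{A fast algorithm for the evaluation of Legendre expansions}, SIAM J. Sci. Statist. Comput., 12 (1991), pp.~158--179.
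\bibitem{bss} A.~Bostan, B.~Salvy, and \'E.~Schost, \emph{Fast conversion algorithms for orthogonal polynomials}, Linear Algebra Appl., 432 (2010), pp.~249--258.
\bibitem{boyd} J.~P. Boyd, \emph{A fast algorithm for Chebyshev, Fourier, and sinc interpolation onto an irregular grid}, J. Comput. Phys., 103 (1992), pp.~243--257.
\bibitem{cx} X.~Chen and K.~Xu, \emph{Fast spectral methods for Volterra integral equations}, arXiv:2610.20206, 2026.
\bibitem{fs} V.~Feldman and M.~Shenfeld, \emph{Fast privacy loss accounting for random allocation via multiscale FFT}, arXiv:2610.42117, 2026.
\bibitem{hack} W.~Hackbusch, \emph{Fast and exact projected convolution for non-equidistant grids}, Computing, 80 (2007), pp.~137--168.
\bibitem{hale} N.~Hale, \emph{An ultraspherical spectral method for linear Fredholm and Volterra integro-differential equations of convolution type}, IMA J. Numer. Anal., 39 (2019), pp.~1727--1746.
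\bibitem{ht} N.~Hale and A.~Townsend, \emph{An algorithm for the convolution of Legendre series}, SIAM J. Sci. Comput., 36 (2014), pp.~A1207--A1220.
\bibitem{higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.
\bibitem{ldx} X.~Liu, K.~Deng, and K.~Xu, \emph{Spectral approximation of convolution operators of Fredholm type}, arXiv:2405.08598, 2024.
\bibitem{percival} C.~Percival, \emph{Rapid multiplication modulo the sum and difference of highly composite numbers}, Math. Comp., 72 (2003), pp.~387--395.
\bibitem{pw} J.~R. Phillips and J.~K. White, \emph{A precorrected-FFT method for electrostatic analysis of complicated 3-D structures}, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst., 16 (1997), pp.~1059--1072.
\bibitem{sloan} I.~H. Sloan, \emph{Polynomial interpolation and hyperinterpolation over general regions}, J. Approx. Theory, 83 (1995), pp.~238--254.
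\bibitem{atap} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, Philadelphia, 2013.
\bibitem{wald} J.~Waldvogel, \emph{Fast construction of the Fej\'er and Clenshaw--Curtis quadrature rules}, BIT, 46 (2006), pp.~195--202.
\bibitem{xaw} K.~Xu, A.~P. Austin, and K.~Wei, \emph{A fast algorithm for the convolution of functions with compact support using Fourier extensions}, SIAM J. Sci. Comput., 39 (2017), pp.~A3089--A3106.
\bibitem{xl} K.~Xu and A.~F. Loureiro, \emph{Spectral approximation of convolution operators}, SIAM J. Sci. Comput., 40 (2018), pp.~A2336--A2355.
\end{thebibliography}
\end{document}
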